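# Cluster-Gluing Resampling in High-Dimensional Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters for large spatial systems avoid weight collapse by resampling small blocks separately and gluing the pieces into new particles. Gluing breaks the dependence across block boundaries. On a $d$-dimensional lattice, the known dimension-free bound on the spatially averaged error therefore decays only like $(\log n)^{-1/d}$ in the number $n$ of particles. We show that free-support resampling can remove this bias. We introduce cluster-gluing resampling (CGR), which estimates forecast marginals on overlapping sets of logarithmically many sites and joins them by inclusion–exclusion. For weakly coupled models on any graph of bounded degree, with finite site spaces or smooth noise, its error at every site is $O(n^{-\gamma})$, uniformly in time, in the number of sites and in the likelihoods. The exponent $\gamma$ is arbitrarily close to $1/2$ when the coupling is weak enough. We also prove three lower bounds. No gluing rule based on weights alone improves the logarithmic rate. For $d\ge2$, no gluing rule gives a polynomial rate to a filter that keeps its local importance weights. Finally, no simulation-based method attains the exponent $1/2$ on our model class.

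## 1 Introduction

Local resampling takes particles $X_1,\dots,X_n$, each a configuration on a large set $V$ of sites, and assembles every new particle from several parents:
$$
\tilde X_j=\big(X^v_{I_{j,v}}\big)_{v\in V},\qquad I_{j,v}\in\{1,\dots,n\}.
$$
We call a pair of neighboring sites with different parents a *seam*. Seams let a small ensemble respond to many observations at once, but they create configurations that the model would not have produced. This paper asks how much accuracy must be lost in that exchange.

### 1.1 Background and problem formulation

Ordinary sequential Monte Carlo (SMC) needs exponentially many particles in high dimension (Bengtsson et al., 2008). Rebeschini and van Handel (2014, 2015) proved that blockwise resampling avoids this cost when the sites interact weakly. Their error bound at a site $v$ of a block $B$ has the form
$$
e^{-c_1\operatorname{dist}(v,\partial B)}+e^{c_2|B|}n^{-1/2},
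$$
uniformly in time and in $|V|$.

The second term limits blocks to $O(\log n)$ sites. On a $d$-dimensional lattice, the resulting rate is $\exp\{-c(\log n)^{1/d}\}$ at block centers and $(\log n)^{-1/d}$ on spatial average. At block boundaries the bound does not tend to zero. Those authors identify this spatial inhomogeneity as a main drawback of the method.

Li, Meng and Liu (2026) argue that a resampler should use particle locations and be free to create new ones. Their Wasserstein–Dirichlet resampling (WDR) has a one-step error bound governed by the intrinsic dimension. They also run WDR inside a block filter, and observe that the usual ranking of the classical schemes reverses there. They attribute the reversal to the way output indices combine across blocks.

This suggests applying their principle to the gluing step itself. We ask whether a resampler that sees only the current ensemble and the local likelihoods can approach the Monte Carlo rate at every site, through the whole SMC recursion, in a system of any size.

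### 1.2 Related work

Approaches to the block bias fall into three groups.

The first changes the blocks, by cycling through partitions or by enlarging the region that determines the weights (Bertoli and Bishop, 2014a,b). Each weight is still a product of likelihoods over a region, whose size is limited by weight collapse. The twisted block filter of Ning (2026) addresses the variability of normalizing constants and leaves the boundary bias in place.

The second uses local optimal transport to soften the seams (Cheng and Reich, 2015; Graham and Thiery, 2019). Farchi and Bocquet (2018) compare many such filters. We know of no dimension-free polynomial rate of convergence to the nonlinear filter for these methods.

The third fits a structured law to the forecast. Examples are the projections of Boyen and Koller (1998), the factored particles of Ng et al. (2002), and the transport maps of Spantini et al. (2022). Factored particles, which can be joined over overlapping clusters, are the closest algorithmic precursor of our method. Recent guarantees for ensemble methods concern convergence to a mean-field limit (Jorgensen et al., 2026) or linear Gaussian models (Cheng et al., 2026).

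Our tools come from statistical mechanics. The expansion of a density in its marginals goes back to Kirkwood (1935) and Kikuchi (1951), and Cocco and Monasson (2011) use a related expansion for inference. The preservation of weak interactions under local transformations is studied by Israel (1981) and Maes and Netočný (2002).

### 1.3 Contributions

Our main idea is to localize by the *size* of a set of sites instead of by its radius. A polynomial error requires dependence to be resolved over distances of order $\log n$. A ball of that radius has about $(\log n)^d$ sites, too many for its joint law to be estimated. Under weak coupling, however, the relevant dependence is carried by connected sets of only $O(\log n)$ sites. There are polynomially many of these through each site, and each of their laws can be estimated.

First, we turn this observation into a resampling operator, CGR. It evaluates no transition density and stores no past states or observations.

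Second, we prove a polynomial error bound for the full recursion, with exponent approaching $1/2$ as the coupling weakens (Theorem 1). To our knowledge, this is the first such bound for a local particle filter that holds at every site and is uniform in both time and dimension. The key step is that prediction maps a fixed class of weakly dependent laws strictly into itself, whatever the likelihoods are (Lemma 1).

Third, we show that both rates of Rebeschini and van Handel are barriers for broad classes of existing schemes (Theorems 2 and 3). We also show that, for finite site spaces, the distance of our exponent from $1/2$ has the optimal order (Theorem 4).

Section 2 introduces the model, and Section 3 the method. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in Section S1.

## 2 Preliminaries

**Notations.** Let $G=(V,E)$ be a finite connected graph with degrees at most $\Delta$, where $\Delta\ge2$. Each site takes values in a Polish space $\mathcal X$ with a reference probability measure $\psi$. A site may itself stand for a block of variables. Densities are taken with respect to products of $\psi$.

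We write $x^A$ for the restriction of $x$ to $A\subset V$, $\|f\|$ for the supremum norm, and $\operatorname{osc}_vf$ for the largest change in $f$ obtained by changing $x^v$ alone.

For nonempty $A$, let $\ell(A)$ be the smallest cardinality of a connected set containing $A$. The function $\ell$ is monotone, and it is subadditive over intersecting sets. A connected set of $j$ sites can be traversed from any of its sites in $2(j-1)$ steps. Counting these walks and the subsets of their traces gives
$$
\#\{A\ni v:\ell(A)\le L\}\le(2\Delta^2)^L. \tag{1}
$$

### 2.1 Spatial state-space models

The signal starts from a product law $\pi_0$ on $\mathcal X^V$, for instance a point mass. Its transition kernel $P_t$ has density
$$
p_t(x,z)=\prod_{v\in V}q_{t,v}(x^v,z^v)\,
\exp\Big\{\sum_{A\ne\emptyset}J_{t,A}(x^A,z^A)\Big\}. \tag{2}
$$
Each $q_{t,v}$ is a one-site transition density. The terms $J_{t,A}$ describe coupling in the dynamics or in the noise. Put $j_A=\sup_t\|J_{t,A}\|$.

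The observations are fixed. Their likelihood is $g_t(x)=\prod_vg_{t,v}(x^v)$, where $g_{t,v}\ge0$ and $0<\psi(g_{t,v})<\infty$. Nothing else is assumed about them. The filter is
$$
\pi_t\propto g_t\cdot(\pi_{t-1}P_t).
$$

Given $\lambda\in(0,1)$, define
$$
\kappa=\lambda^2,\qquad R=\frac4\kappa,\qquad r=\frac\kappa8,\qquad
K=\frac{121}{\kappa^2},\qquad \varepsilon_0=\frac{\kappa^2}{32}.
$$
We use three conditions.

**(A1) Local mixing.** $\lambda\le q_{t,v}\le\lambda^{-1}$ for all $t$ and $v$.

**(A2) Weak coupling.** For some $b>0$,
$$
\max_v\sum_{A\ni v}K^{|A|}e^{b\ell(A)}j_A\le\varepsilon_0 .
$$

**(A3) Smoothness.** There are constants $M\ge1$ and $\alpha\in[0,1)$, a real orthonormal system $(e_k)$ in $L^2(\psi)$, and numbers $w_k>0$, with $\|e_k\|\le M$ and $\sum_kw_k^\alpha\le M$, such that the following holds. For $\mathbf k=(k_v)_{v\in A}$, put $e_{\mathbf k}=\bigotimes_ve_{k_v}$ and $w_{\mathbf k}=\prod_vw_{k_v}$. For all $t,x,A$, the marginal density of $p_t(x,\cdot)$ on $A$ equals a series $\sum_{\mathbf k}c_{\mathbf k}e_{\mathbf k}$ with $|c_{\mathbf k}|\le w_{\mathbf k}$.

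Conditions (A1) and (A2) describe the same type of regime as Rebeschini and van Handel (2014): each site may have long memory, while different sites interact weakly. Here the interaction may have infinite range.

Condition (A3) is automatic for finite $\mathcal X$ and uniform $\psi$, with $\alpha=0$ and $M=w_k=|\mathcal X|$. If the new coordinates are conditionally independent given $x$, it suffices to check (A3) on single sites.

### 2.2 Cluster terms of a density

Let $\mu$ be a positive density on $\mathcal X^V$, with marginals $\mu_A$ and $\mu_\emptyset=1$. Its *cluster terms* are
$$
\phi_C=\sum_{A\subset C}(-1)^{|C\setminus A|}\log\mu_A,
\qquad\text{so that}\qquad
\log\mu=\sum_{C\ne\emptyset}\phi_C \tag{3}
$$
by Möbius inversion. For example, $\phi_{\{u,v\}}=\log\{\mu_{uv}/(\mu_u\mu_v)\}$ is exactly the dependence lost at a seam between $u$ and $v$.

We measure these terms by mixed differences. For a function $F$ on a product space and a set $B$ of coordinates, let
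$$
[F]_B=\sup_{\xi,\zeta}\Big|\sum_{D\subset B}(-1)^{|D|}F(\zeta^D,\xi^{D^c})\Big| .
$$
In particular, $[F]_\emptyset=\|F\|$.

Adjoin to $\mathcal X$ a symbol $*$, meaning "not recorded". Extend $\phi_C$ by zero whenever one of its arguments is $*$, and write $[\phi_C]$ for $[\phi_C]_C$ computed on this extension. Taking $\zeta=*$ on $C\setminus B$ shows that
$$
[\phi_C]_B\le[\phi_C]\le2^{|C|}\|\phi_C\|,\qquad B\subset C. \tag{4}
$$
For any family $\phi=(\phi_C)$, define
$$
S_v(\phi)=\sum_{C\ni v,\ |C|\ge2}R^{|C|}e^{b\ell(C)}[\phi_C].
$$
We call a probability measure *admissible* if it can be written as
$$
\pi(dx)\propto\exp\Big\{\sum_{|C|\ge2}\phi_C(x^C)\Big\}\prod_v\nu_v(dx^v),
\qquad \max_vS_v(\phi)\le r, \tag{5}
$$
for some family $\phi$ and arbitrary probability measures $\nu_v$.

## 3 Method

### 3.1 Cluster-gluing resampling

Set
$$
\beta=\frac{1-\alpha}2,\qquad
c=1+\log\frac{64\Delta^2M^3}{\lambda^3},\qquad
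L=\max\Big\{1,\Big\lfloor\frac{\beta\log n}{b+c}\Big\rfloor\Big\}.
$$
Given forecast particles $X_1,\dots,X_n$, estimate each marginal with $\ell(A)\le L$ by
$$
\tilde\mu_A=\sum_{\mathbf k:\,w_{\mathbf k}\ge n^{-1/2}}
\Big\{\frac1n\sum_{i=1}^ne_{\mathbf k}(X_i^A)\Big\}e_{\mathbf k},
\qquad
\hat\mu_A=\max\{\tilde\mu_A,(\lambda/2)^{|A|}\}, \tag{6}
$$
and put $\hat\mu_\emptyset=1$. For finite $\mathcal X$, $\tilde\mu_A$ is the empirical frequency table, written as a density.

**Algorithm 1 (CGR filter).** Put $\hat\pi_0=\pi_0$, and draw $\tilde X_{0,1},\dots,\tilde X_{0,n}$ independently from it. For $t=1,2,\dots$:

1. **Propagation.** Draw $X_{t,i}\sim P_t(\tilde X_{t-1,i},\cdot)$ independently.
2. **Estimation.** For $\ell(C)\le L$, compute $\hat\phi_C$ by inserting (6) into (3). Set all other terms to zero.
3. **Safeguard.** Flag each site with $S_v(\hat\phi)>r$. Delete every term with $|C|\ge2$ that contains a flagged site.
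4. **Gluing.** Draw $\tilde X_{t,1},\dots,\tilde X_{t,n}$ independently from
$$
\hat\pi_t(dx)\propto g_t(x)\exp\Big\{\sum_{C\text{ retained}}\hat\phi_C(x^C)\Big\}\,\psi^{\otimes V}(dx). \tag{7}
$$

Steps 2–4 form the resampling operator. Besides the ensemble and the likelihoods, they use only the graph, the system $(e_k)$ and the constants in (A1)–(A3). The safeguard makes $\hat\pi_t$ admissible for every realization, with $\nu_v\propto g_{t,v}\,\hat\mu_{\{v\}}\,\psi$.

*Remark 1.* Take $\mathcal X$ finite, and ignore the safeguard and the lower truncation in (6). With $L=1$, CGR is the block filter with one site per block. With $L=2$ on a tree, it joins the empirical edge marginals along their common sites, as in the gluing lemma of optimal transport. Larger $L$ corrects for cycles and for the failure of the filter to be a Markov field.

### 3.2 Exact sampling algorithm

Step 4 needs no normalizing constant. Consider the systematic-scan Gibbs sampler for an admissible law (5), with each update carried out by rejection. A trial at $v$ draws a proposal from $\nu_v$ and independent uniform variables $\zeta_C$ for $C\ni v$. It is accepted when
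$$
\zeta_C\le\exp\{\phi_C-\|\phi_C\|\}\qquad\text{for all }C\ni v.
$$

Call $C$ *active* if $\zeta_C>e^{-2\|\phi_C\|}$. An inactive term passes its test in every configuration. Generate trials until one has no active term. The update then depends only on the sites of the active terms encountered.

To obtain a draw, start from the last sweep and evaluate recursively only those earlier updates that are needed. This is coupling from the past (Propp and Wilson, 1996), in the local form of Ferrari et al. (2002).

## 4 Theoretical results

### 4.1 Statistical properties

The particles at time $t$ are sampled from $\hat\pi_{t-1}P_t$, which carries all earlier estimation errors. We therefore need control of the cluster terms after prediction from *any* law the algorithm can produce.

**Lemma 1.** *Assume (A1) and (A2). If $\pi$ is admissible, the cluster terms $\phi'$ of $\pi P_t$ satisfy*
$$
\max_vS_v(\phi')\le r-\varepsilon_0 .
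$$

The margin $\varepsilon_0$ leaves room for sampling noise. The decay rate $b$ is the same before and after prediction, so the lemma can be applied indefinitely.

**Theorem 1.** *Assume (A1)–(A3), and let*
$$
\gamma=\frac{1-\alpha}{2}\cdot\frac{b}{b+c}.
$$
*There is a constant $C_0$, depending only on $\lambda$ and $b$, with the following property. For all $n,t\ge1$ there are random variables $D_{t,v}\ge0$ such that $(\mathbb ED_{t,v}^2)^{1/2}\le C_0n^{-\gamma}$ and*
$$
|\hat\pi_t(f)-\pi_t(f)|\le\sum_vD_{t,v}\operatorname{osc}_vf \tag{8}
$$
*for all bounded measurable $f$. Consequently,*
$$
\Big\{\mathbb E\Big|\frac1n\sum_{i=1}^nf(\tilde X_{t,i})-\pi_t(f)\Big|^2\Big\}^{1/2}
\le(C_0+1)\,n^{-\gamma}\sum_v\operatorname{osc}_vf. \tag{9}
$$

By (8), the marginals of $\hat\pi_t$ and $\pi_t$ on any set $A$ differ by at most $C_0|A|n^{-\gamma}$ in expected total variation. There are no exceptional boundary sites.

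There is also a Wasserstein reading. Metrize $\mathcal X$ with diameter at most one, and use the average distance over sites as the transport cost. Kantorovich–Rubinstein duality and (8) then give $\mathbb EW_1(\hat\pi_t,\pi_t)\le C_0n^{-\gamma}$, whatever the size of $V$.

The constants do not depend on the likelihoods, because CGR estimates only the forecast and applies Bayes' rule exactly. Arbitrarily precise observations are allowed.

### 4.2 Lower bounds

In Theorems 2 and 3, the input consists of $n\ge2$ independent forecast particles at time $1$, and $\tilde X$ is a uniformly chosen output particle. Throughout this subsection, $\lambda=1/2$.

Call a resampler *weight-only* if $\tilde X_j^v=X^v_{I_{j,v}}$ and the conditional law of the index array depends on the ensemble only through the values $g_{1,v}(X_i^v)$. This permits random, adaptive or overlapping blocks, any classical scheme within them, and any reordering of indices based on the weights.

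Consider the following model. The site state is $(a,s)\in\{\pm1\}^2$, and $\psi$ and $\pi_0$ are uniform. Given previous second coordinates $s_0^u$, the new site states are independent, with densities
$$
1+s\Big(\frac14s_0^v+\varepsilon\sum_{u\sim v}s_0^u\Big),
\qquad 0<\varepsilon\le\frac1{4\Delta}. \tag{10}
$$
The likelihood is $g_{1,v}=1+a/2$. For any given $b$, this model satisfies (A1)–(A3) when $\varepsilon$ is small enough. Define the averaged bias
$$
\mathcal E=\frac1{|V|}\Big\{\sum_v|\mathbb E\tilde a^v-\pi_1(a^v)|
+\sum_{uv\in E}|\mathbb E\tilde s^u\tilde s^v-\pi_1(s^us^v)|\Big\}.
$$
Let $\iota(k)=\min_{1\le|S|\le k}|\partial S|/|S|$, where $\partial S$ is the set of edges leaving $S$.

**Theorem 2.** *In model (10), every weight-only resampler satisfies*
$$
\mathcal E\ge c_\Delta\,\varepsilon\,\iota(128\log n),
$$
*where $c_\Delta>0$ depends only on $\Delta$.*

*The same bound holds for any block scheme with likelihood-based weights that resamples the blocks independently, preserves each weighted block mean in conditional expectation, and lists the output of each block in uniformly random order.*

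The second statement covers blockwise WDR with randomly ordered output, at every Dirichlet concentration.

On a $d$-dimensional discrete torus of side greater than $k$, the lattice isoperimetric inequality gives $\iota(k)\ge2d\,k^{-1/d}$. Thus weight-only gluing cannot improve the rate $(\log n)^{-1/d}$. On large expander graphs, its bias is bounded below by a constant. Theorem 1 gives $\mathcal E=O(n^{-\gamma})$ in both cases.

A gluing rule that uses particle locations may escape Theorem 2. The next result shows that the local weights must change as well. Call a resampler *locally weighted at $v$* if
$$
\mathbb E[\tilde X^v\mid X_1,\dots,X_n]=\sum_iW_iX_i^v,
\qquad W_i\propto\prod_{u\in O}g_{1,u}(X_i^u),
$$
for a set $O\ni v$ chosen from the graph and $n$ alone. Blockwise WDR and local ensemble transform filters with untapered weights have this property, however their outputs are glued.

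**Theorem 3.** *Let $G$ be a $d$-dimensional torus of side greater than $128\log n$, and let $\mathcal X=\{\pm1\}$. For every resampler that is locally weighted at $v$, there is a model satisfying (A1)–(A3), with likelihood values in $[1/2,3/2]$, such that*
$$
|\mathbb E\tilde X^v-\pi_1(x^v)|\ge c_b\exp\{-bd(128\log n)^{1/d}\}.
$$
*Here $c_b>0$ depends only on $b$.*

For $d\ge2$, this is slower than every power of $n$. Our last bound applies to all simulation-based methods.

**Theorem 4.** *Let $\mathcal X=\{\pm1\}$, $n\ge2$ and $b'=b+\log K$. Consider any estimator that knows the graph, the initial law and the likelihoods, and accesses $P_1$ through $n$ simulations. There is a model on a path, satisfying (A1)–(A3), in which its expected absolute error for a one-site posterior mean is at least*
$$
c_b\,n^{-b'/(2b'+\log2)}.
$$

For binary sites and $\lambda=1/2$, Theorems 1 and 4 show that the optimal exponent is $1/2-\Theta(1/b)$ as $b\to\infty$.

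### 4.3 Algorithmic cost

**Proposition 1.** *The procedure of Section 3.2 returns an exact draw from any admissible law, using at most $16|V|/15$ site updates in expectation. For finite $\mathcal X$, one CGR step takes $O(|V|\,n^{1+c'/(b+c)})$ expected operations, where $c'$ depends only on $\Delta$ and $|\mathcal X|$.*

In particular, for finite $\mathcal X$ the resampling cost is linear in $|V|$, and it is nearly linear in $n$ when $b$ is large.

## 5 Examples

**Nearest-neighbor models.** Suppose that $p_t(x,z)=\prod_vp_{t,v}(x,z^v)$, where $p_{t,v}$ depends on $x$ only at $v$ and its neighbors. Suppose also that $|\log(p_{t,v}/q_{t,v})|\le\varepsilon$, with $q_{t,v}$ as in (A1). Each interaction set is connected and has at most $\Delta+1$ sites. Hence (A2) holds whenever
$$
(\Delta+1)(Ke^b)^{\Delta+1}\varepsilon\le\varepsilon_0 .
$$
Below a threshold depending only on $\lambda$ and $\Delta$, we can therefore take $b>0$, and $b$ grows like $\log(1/\varepsilon)$ as $\varepsilon\to0$. For finite site spaces, Theorem 1 gives
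$$
\gamma=\frac12-O\Big(\frac1{\log(1/\varepsilon)}\Big).
$$
Any finite interaction range reduces to this case by adding edges.

**Networks of noisy oscillators.** On the circle, consider
$$
X_t^v=F(X_{t-1}^v)+\varepsilon\sum_{u\sim v}\sin(X_{t-1}^u-X_{t-1}^v)+\sigma\xi_t^v \pmod{2\pi},
$$
with $F$ measurable, $\sigma>0$, and independent standard normal $\xi_t^v$. The wrapped normal density is positive and has a Lipschitz logarithm, so the preceding example gives (A1) and (A2) for small $\varepsilon$. Its Fourier coefficients decay like $e^{-\sigma^2k^2/2}$, so (A3) holds for every $\alpha\in(0,1)$. Thus, for each $\delta>0$, the error is $O(n^{-1/2+\delta})$ once $\varepsilon$ is below a threshold depending only on $\delta$, $\sigma$ and $\Delta$.

**Particle requirements.** The table compares worst-case particle numbers for local error $\eta$ on large $d$-dimensional tori. It refers to finite site spaces, with $\lambda=1/2$ and $b$ fixed.

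| Resampler | Particles for error $\eta$ | Source |
|---|---|---|
| Weight-only gluing | at least $\exp(c_1\eta^{-d})$ | Theorem 2 |
| Local weights, any gluing | at least $\exp\{c_2\log^d(1/\eta)\}$ | Theorem 3 |
| CGR | $O(\eta^{-2-2c/b})$ | Theorem 1 |

## 6 Concluding remarks

In weakly coupled systems, avoiding the curse of dimensionality need not cost a logarithmic convergence rate. A resampler that uses the particle states and creates new configurations can come close to the Monte Carlo rate at every site and for all time.

The result has limits. Our coupling threshold is conservative, and $\gamma$ is near $1/2$ only for very weak coupling. For continuous sites we assume smoothness, which the block filter does not need, and we have not bounded the cost of computing the safeguard. Condition (A1) excludes linear Gaussian dynamics on $\mathbb R$, including the spatial experiment of Li, Meng and Liu. We report no numerical experiments.

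Two questions remain. The first is whether a polynomial rate holds whenever the smoothing law has strong spatial mixing. The second concerns strictly finite-range models, to which Theorems 3 and 4 do not apply. With finite site spaces, one could estimate their transition kernels and sample over a stored space–time window. We do not know whether a resampler without such memory can attain exactly $n^{-1/2}$.

## References

Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034.

Bertoli, F. and Bishop, A. N. (2014a). Adaptively blocked particle filtering with spatial smoothing in large-scale dynamic random fields. arXiv:1406.0136.

Bertoli, F. and Bishop, A. N. (2014b). Reducing the bias in blocked particle filtering for high-dimensional systems. arXiv:1407.0220.

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. *Proc. UAI*.

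Cheng, X., Sanz-Alonso, D. and Waniorek, N. (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.

Cheng, Y. and Reich, S. (2015). Assimilating data into scientific models: an optimal coupling perspective. In *Nonlinear Data Assimilation*. Springer.

Cocco, S. and Monasson, R. (2011). Adaptive cluster expansion for inferring Boltzmann machines with noisy data. *Phys. Rev. Lett.* 106.

Farchi, A. and Bocquet, M. (2018). Comparison of local particle filters and new implementations. *Nonlinear Process. Geophys.* 25.

Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer.

Ferrari, P. A., Fernández, R. and Garcia, N. L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Process. Appl.* 102.

Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46.

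Graham, M. M. and Thiery, A. H. (2019). A scalable optimal-transport based local particle filter. arXiv:1906.00507.

Israel, R. B. (1981). Banach algebras and Kadanoff transformations. In *Random Fields (Esztergom, 1979)*. North-Holland.

Jorgensen, F. J. N., Baptista, R., Hoffmann, F. and Marzouk, Y. (2026). Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.

Kikuchi, R. (1951). A theory of cooperative phenomena. *Phys. Rev.* 81.

Kirkwood, J. G. (1935). Statistical mechanics of fluid mixtures. *J. Chem. Phys.* 3.

Li, M., Meng, C. and Liu, J. S. (2026). Free-support Wasserstein resampling in sequential Monte Carlo. arXiv:2610.17924.

Maes, C. and Netočný, K. (2002). Spacetime expansions for weakly coupled interacting particle systems. *J. Phys. A* 35.

Ng, B., Peshkin, L. and Pfeffer, A. (2002). Factored particles for scalable monitoring. *Proc. UAI*.

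Ning, N. (2026). Twisted block particle filters: a local particle-system change of measure for high-dimensional state-space models. arXiv:2611.28848.

Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*. Benjamin.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9.

Rebeschini, P. and van Handel, R. (2014). Comparison theorems for Gibbs measures. *J. Stat. Phys.* 157.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25.

Spantini, A., Baptista, R. and Marzouk, Y. (2022). Coupling techniques for nonlinear ensemble filtering. *SIAM Rev.* 64.

## S1 Technical details

### S1.1 Proof of Lemma 1

We write all marginals of $\pi P_t$ as values of a single log-partition function, and expand that function in cumulants. Local mixing contracts each mixed difference, and this gain absorbs the nonlinear terms.

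Omit the index $t$, write $\pi$ as in (5), and put $\theta=1-\kappa$.

**Step 1: Representation of the marginals.** Let
$$
U_A(x,z)=\phi_A(x^A)+J_A(x^A,z^A),\qquad U=\sum_AU_A,
$$
with $\phi_A=0$ for singletons. Let $\bar q_v(z)=\int q_v(x,z)\,\nu_v(dx)$. For $\xi\in(\mathcal X\cup\{*\})^V$, let $Q_\xi$ be the product law of the pairs $(x^v,z^v)$ with factors
$$
\begin{cases}
\nu_v(dx)\,q_v(x,z)\,\psi(dz), & \xi^v=*,\\[2pt]
\nu_v(dx)\,\dfrac{q_v(x,\xi^v)}{\bar q_v(\xi^v)}\,\delta_{\xi^v}(dz), & \xi^v\in\mathcal X.
\end{cases}
$$
Put $F(\xi)=\log Q_\xi(e^U)$. By (2) and (5), the marginals of $\mu=\pi P$ satisfy
$$
\log\mu_A(z^A)=F(z^A,*)+\sum_{v\in A}\log\bar q_v(z^v)-F(*),
$$
where $*$ fills all remaining coordinates.

For $|C|\ge2$, the last two terms cancel in (3), so
$$
\phi'_C(z^C)=\sum_{A\subset C}(-1)^{|C\setminus A|}F(z^A,*).
$$
The right side vanishes when some $z^v=*$, so it also represents the extension of $\phi'_C$. Only the term $A=C$ contributes to the mixed difference over $C$. Hence
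$$
[\phi'_C]\le[F]_C. \tag{S1}
$$

**Step 2: Two algebra norms.** For functions $\Phi(\xi)$ and $\Psi(x,z)$, define
$$
|\Phi|=\sum_{B\subset V}R^{|B|}[\Phi]_B,\qquad
|\Psi|=\sum_{B_1,B_2\subset V}(\theta R)^{|B_1|}R^{|B_2|}[\Psi]_{B_1,B_2}.
$$
In the second norm, differences are taken in $x^{B_1}$ and $z^{B_2}$. Iterating the product rule for a difference gives
$$
[\Phi\Phi']_B\le\sum_{D\subset B}[\Phi]_D[\Phi']_{B\setminus D}.
$$
Both norms are therefore submultiplicative.

Write $(Q\Psi)(\xi)=Q_\xi(\Psi)$. We claim that
$$
|Q\Psi|\le|\Psi|. \tag{S2}
$$
By (A1), the $x$-marginal of the factor at $v$ dominates $\kappa\nu_v$ for every $\xi^v$. Any two such factors thus have a coupling $(x,z),(x',z')$ with $\mathbb P(x\ne x')\le\theta$. Their difference is the expectation of
$$
\mathbf 1_{\{x\ne x'\}}(\delta_x-\delta_{x'})\otimes\delta_z+\delta_{x'}\otimes(\delta_z-\delta_{z'}).
$$
Use independent couplings at the sites of $B$, and expand the tensor product. This gives
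$$
[Q\Psi]_B\le\sum_{B_1\subset B}\theta^{|B_1|}[\Psi]_{B_1,B\setminus B_1}.
$$
Multiplying by $R^{|B|}$ and summing proves (S2).

By (4) and the definition of the norm,
$$
|U_A|\le(1+\theta R)^{|A|}[\phi_A]+(1+2R)^{2|A|}j_A .
$$
Put $a=\kappa/4$ and $u_A=e^{b\ell(A)}|U_A|$. Our constants satisfy
$$
e^a(1+\theta R)=e^a(1-3\kappa/4)R\le e^{-\kappa/2}R,\qquad e^a(1+2R)^2\le K.
$$
Since $\phi_A=0$ unless $|A|\ge2$, and $e^{-\kappa}\le1-\kappa/2$, conditions (5) and (A2) yield
$$
\sigma:=\max_v\sum_{A\ni v}e^{a|A|}u_A\le e^{-\kappa}r+\varepsilon_0\le r-\varepsilon_0\le a/2. \tag{S3}
$$

**Step 3: Cumulant expansion.** For $\mathbf A=(A_1,\dots,A_k)$, let $\Phi_{\mathbf A}(\xi)$ be the joint cumulant of $U_{A_1},\dots,U_{A_k}$ under $Q_\xi$. Join $i$ and $j$ when $A_i\cap A_j\ne\emptyset$, and let $\tau(\mathbf A)$ be the number of spanning trees of this graph.

Because $Q_\xi$ is a product measure, Lemma S1 below applies, with coefficients that do not depend on $\xi$. Submultiplicativity and (S2) give
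$$
|\Phi_{\mathbf A}|\le2^{k-1}\tau(\mathbf A)\prod_i|U_{A_i}|.
$$
The function $\Phi_{\mathbf A}$ depends only on the sites in $\bigcup_iA_i$. If $\tau(\mathbf A)>0$, then $\ell(\bigcup_iA_i)\le\sum_i\ell(A_i)$. Rooting each tree at a set that contains $v$, we obtain
$$
\sum_{k\ge1}\frac1{k!}\sum_{\mathbf A:\,v\in\bigcup_iA_i}e^{b\ell(\bigcup_iA_i)}|\Phi_{\mathbf A}|
\le\sum_{A\ni v}u_AT(A), \tag{S4}
$$
where
$$
T(A)=\sum_{k\ge0}\frac1{k!}\sum_{A_1,\dots,A_k}\tau(A,A_1,\dots,A_k)\prod_{i=1}^k2u_{A_i}.
$$

Let $T_h$ be the contribution of trees of depth at most $h$. Then $T_0=1$, and decomposition at the root gives
$$
T_{h+1}(A)=\exp\Big\{\sum_{A':\,A'\cap A\ne\emptyset}2u_{A'}T_h(A')\Big\}.
$$
By (S3) and induction, $T_h(A)\le e^{a|A|}$ for all $h$. So (S4) is at most $\sigma$.

In particular, the cumulant series of $U$ converges absolutely. The exponential of the corresponding power series agrees with the entire function $s\mapsto Q_\xi(e^{sU})$ near zero, and hence on $|s|\le1$. Therefore
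$$
F=\sum_{k\ge1}\frac1{k!}\sum_{\mathbf A}\Phi_{\mathbf A}.
$$
Since $[\Phi_{\mathbf A}]_C=0$ unless $C\subset\bigcup_iA_i$, (S1) and (S4) give $S_v(\phi')\le\sigma\le r-\varepsilon_0$. ∎

The combinatorial bound used in Step 3 is due to Féray et al. (2016, Chapter 9). We recall its proof because we need the statement about coefficients.

**Lemma S1.** *Let $U_1,\dots,U_k$ be bounded random variables. Let $H$ be a graph on $\{1,\dots,k\}$ such that disjoint subfamilies with no edge between them are independent. Then their joint cumulant equals*
$$
\sum_{\mathcal P}c_H(\mathcal P)\prod_{B\in\mathcal P}\mathbb E\prod_{i\in B}U_i ,
$$
*where $\mathcal P$ runs over partitions of $\{1,\dots,k\}$. The coefficients depend only on $H$ and $\mathcal P$, and $\sum_{\mathcal P}|c_H(\mathcal P)|\le2^{k-1}\tau(H)$, where $\tau$ counts spanning trees.*

*Proof.* The cumulant is the coefficient of $s_1\cdots s_k$ in $\log\mathbb E\prod_i(1+s_iU_i)$. Moments factor over connected components. The expectation is thus a hard-core partition function, whose polymers are the connected subsets of $H$.

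Mayer's formula for its logarithm gives the stated expansion, over partitions into connected sets. The coefficient $c_H(\mathcal P)$ is the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of the quotient graph $H/\mathcal P$. The tree-graph inequality of Penrose (1967) bounds the absolute value of this sum by $\tau(H/\mathcal P)$.

Given $\mathcal P$ and a spanning tree of $H/\mathcal P$, lift that tree to $H$ and add a spanning tree inside each part, marking the added edges. This is an injection into the spanning trees of $H$ with a marked subset of edges. There are $2^{k-1}\tau(H)$ of these. ∎

### S1.2 Proof of Theorem 1

If $\beta\log n<b+c$, then $n^\gamma<e^b$, and $D_{t,v}=1$ suffices. Otherwise,
$$
e^{(b+c)L}\le n^\beta,\qquad e^{-bL}\le e^bn^{-\gamma}. \tag{S5}
$$

**Step 1: Error of one resampling step.** Condition on the forecast ensembles before time $t$. The particles $X_{t,i}$ are then independent with law $\mu=\hat\pi_{t-1}P_t$. Since $\hat\pi_{t-1}$ is admissible, Lemma 1 applies to the cluster terms $\phi$ of $\mu$. Define
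$$
H_t=\sum_{C\text{ retained}}\hat\phi_C-\sum_{C\ne\emptyset}\phi_C,
\qquad \omega_{t,v}=\operatorname{osc}_vH_t .
$$
By (3) and (7), every realization satisfies
$$
\hat\pi_t\propto g_te^{H_t}\cdot(\hat\pi_{t-1}P_t). \tag{S6}
$$

Under $P_t(x,\cdot)$, the conditional density of one site given the others is at least $\lambda e^{-2\varepsilon_0}\ge\lambda/2$. Hence $\mu_A\ge(\lambda/2)^{|A|}$. For $\ell(A)\le L$, it follows that
$$
\|\log\hat\mu_A-\log\mu_A\|\le(2/\lambda)^L\|\tilde\mu_A-\mu_A\|.
$$

The coefficients of $\mu_A$ are bounded by $w_{\mathbf k}$, and $\sum_{\mathbf k}w_{\mathbf k}^\alpha\le M^L$. So (6) keeps at most $M^Ln^{\alpha/2}$ coefficients, and the omitted ones have total absolute value at most $M^Ln^{-\beta}$.

For $m\ge2$, symmetrization and Khintchine's inequality bound the $L^m$ error of each empirical coefficient by $2\sqrt m\,M^Ln^{-1/2}$. Since $\|e_{\mathbf k}\|\le M^L$,
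$$
\big(\mathbb E\|\tilde\mu_A-\mu_A\|^m\big)^{1/m}\le3\sqrt m\,M^{3L}n^{-\beta}.
$$
Let $N_v=\sum_{C\ni v,\,\ell(C)\le L}\|\hat\phi_C-\phi_C\|$, computed before the safeguard. Using (1), (3), the definition of $c$ and (S5), we get
$$
\|N_v\|_{L^m}\le3\sqrt m\Big(\frac{8\Delta^2M^3}{\lambda}\Big)^Ln^{-\beta}
\le3\sqrt m\,e^{-L}(2Re^b)^{-L}. \tag{S7}
$$

By Lemma 1 and (4),
$$
S_v(\hat\phi)\le r-\varepsilon_0+(2Re^b)^LN_v .
$$
Markov's inequality and (S7) therefore give
$$
\mathbb P(v\text{ is flagged})\le\big(3\sqrt m\,e^{-L}/\varepsilon_0\big)^m .
$$
With $m=2b+2$, this is at most $C_1^2e^{-2bL}$, where $C_1=C_1(\lambda,b)$.

Separating estimation, truncation and deletion,
$$
\tfrac12\omega_{t,v}\le N_v+\sum_{C\ni v,\ \ell(C)>L}\|\phi_C\|
+\sum_{C\ni v,\ |C|\ge2}\|\phi_C\|\sum_{u\in C}\mathbf 1_{\{u\text{ flagged}\}} .
$$
By Lemma 1, the second term is at most $re^{-bL}$. Since $|C|\le R^{|C|}$, the third has $L^2$ norm at most $rC_1e^{-bL}$. These bounds do not depend on the conditioning. Hence
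$$
\sup_{t,v}\|\omega_{t,v}\|_{L^2}\le C_2(\lambda,b)\,n^{-\gamma}. \tag{S8}
$$

**Step 2: Perturbing the trajectory of one site.** Fix a horizon $T$ and a realization of the algorithm. Let $\rho$ be the exact posterior law of $(x_0,\dots,x_T)$, and let
$$
\hat\rho\propto\exp\Big\{\sum_{t=1}^TH_t(x_t)\Big\}\rho .
$$
By (S6), their time-$T$ marginals are $\pi_T$ and $\hat\pi_T$. We compare them by Dobrushin's method (Föllmer, 1982), with block updates as in Rebeschini and van Handel (2014).

Under $\rho$, the trajectory $(y_0,\dots,y_T)$ of site $v$, given all other trajectories, has law proportional to
$$
\pi_0^v(dy_0)\prod_{t=1}^Tg_{t,v}(y_t)\,q_{t,v}(y_{t-1},y_t)\,e^{h_t(y_{t-1},y_t)}\,\psi(dy_t).
$$
Here $h_t=\sum_{A\ni v}J_{t,A}$, so $\|h_t\|\le\varepsilon_0$.

This law is a Markov chain. Each forward or backward kernel is obtained by multiplying a fixed measure by $q_{t,v}e^{h_t}$ and normalizing. It therefore dominates $\kappa e^{-2\varepsilon_0}\ge\kappa/2$ times a fixed probability measure. This remains true if the $g_{t,v}$ are multiplied by exponentials of bounded functions.

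For $1\le t\le T$, put
$$
\vartheta_{s,t}=(1-\kappa/2)^{\operatorname{dist}(s,\{t-1,t\})},
$$
and put $\vartheta_{s,t}=0$ for other $t$. Then $\sum_t\vartheta_{s,t}\le4/\kappa$.

Two copies of the chain, conditioned on different values of $(y_{t-1},y_t)$, can be coupled forward and backward so that they differ at time $s$ with probability at most $\vartheta_{s,t}$. Hence, for bounded $f$ and $\chi$,
$$
|\operatorname{Cov}(f,\chi(y_{t-1},y_t))|\le\|\chi\|\sum_s\vartheta_{s,t}\operatorname{osc}_sf .
$$
Now let two chains of this form have log-densities that differ by $\sum_t\chi_t(y_{t-1},y_t)$ plus a constant. Linear interpolation of the log-densities preserves the minorization. Integrating the covariance bound along the interpolation shows that their expectations of $f$ differ by at most
$$
\sum_{s,t}\vartheta_{s,t}\,\|\chi_t\|\operatorname{osc}_sf. \tag{S9}
$$

**Step 3: Comparison in space and time.** Let $\Gamma_v$ and $\hat\Gamma_v$ be the kernels that redraw the trajectory of $v$ from its conditional law under $\rho$ and $\hat\rho$. Index coordinates by pairs $(s,v)$. Define a deterministic matrix $\mathsf C$ and a random vector $\mathsf b$ by
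$$
\mathsf C_{(s,v),(t,u)}=2\,\mathbf 1_{\{u\ne v\}}(\vartheta_{s,t}+\vartheta_{s,t+1})\sum_{A\ni u,v}j_A,
\qquad
\mathsf b_{(s,v)}=\sum_t\vartheta_{s,t}\,\omega_{t,v}.
$$
By (A2), each row sum of $\mathsf C$ is at most
$$
\frac{16}\kappa\max_v\sum_{A\ni v}|A|j_A\le\frac{16\varepsilon_0}\kappa\le\frac12 .
$$

Changing $x_t^u$, with $u\ne v$, alters only $h_t$ and $h_{t+1}$, each by at most $2\sum_{A\ni u,v}j_A$. Thus (S9) gives
$$
\operatorname{osc}_{(t,u)}\Gamma_vf\le\operatorname{osc}_{(t,u)}f+\sum_s(\operatorname{osc}_{(s,v)}f)\,\mathsf C_{(s,v),(t,u)},
$$
while $\operatorname{osc}_{(t,v)}\Gamma_vf=0$.

As a function of $x_t^v$, the error $H_t$ is within $\omega_{t,v}$ of a constant. So (S9) also gives
$$
\|\Gamma_vf-\hat\Gamma_vf\|\le\sum_s(\operatorname{osc}_{(s,v)}f)\,\mathsf b_{(s,v)} .
$$

Let $\Gamma$ and $\hat\Gamma$ be the averages of these kernels over $v$. Let $\mathsf o(f)$ be the row vector of oscillations, and put $\mathsf W=I-(I-\mathsf C)/|V|$. The two bounds become
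$$
\mathsf o(\Gamma f)\le\mathsf o(f)\mathsf W,\qquad
\|\Gamma f-\hat\Gamma f\|\le\mathsf o(f)\,\mathsf b/|V|.
$$
Since $\rho\Gamma=\rho$ and $\hat\rho\hat\Gamma=\hat\rho$,
$$
(\rho-\hat\rho)f=(\rho-\hat\rho)\Gamma f+\hat\rho(\Gamma-\hat\Gamma)f .
$$
Iterate this identity. The matrix $\mathsf W$ is nonnegative with row sums below one, so the remainder tends to zero. We obtain
$$
|\rho f-\hat\rho f|\le\frac1{|V|}\sum_{k\ge0}\mathsf o(f)\mathsf W^k\mathsf b
=\mathsf o(f)(I-\mathsf C)^{-1}\mathsf b .
$$

**Step 4: Conclusion.** Take $D_{T,v}=\{(I-\mathsf C)^{-1}\mathsf b\}_{(T,v)}$, which gives (8). This variable is a linear combination of the $\omega_{t,u}$, with deterministic nonnegative coefficients summing to at most $8/\kappa$. Minkowski's inequality and (S8) yield $\|D_{T,v}\|_{L^2}\le C_0n^{-\gamma}$.

Given $\hat\pi_T$, the resampled particles are independent. Their sampling error is at most $n^{-1/2}\sum_v\operatorname{osc}_vf$ in $L^2$, and (9) follows. ∎

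### S1.3 Proof of Theorem 2

Let $I=(I_v)$ be the parent indices of $\tilde X$. Let $\Sigma\subset E$ be its set of seams, and put $\varsigma=\mathbb E|\Sigma|/|V|$. Write $k=128\log n$ and $\iota=\iota(k)$. We have $\iota\le\Delta$, and we may assume $\iota>0$.

**Step 1: Each seam loses correlation.** The forecast variables $a_i^v$ are independent uniform signs, independent of all the $s_i^v$. The weights depend only on the former, so $I$ is independent of the latter.

The observations do not change the law of $s$. By (10), $\pi_1(s^us^v)\ge\varepsilon/2$ on every edge. Distinct particles are independent and centered, so
$$
\mathbb E\tilde s^u\tilde s^v=\pi_1(s^us^v)\,\mathbb P(I_u=I_v).
$$
It follows that
$$
\mathcal E\ge\varepsilon\varsigma/2. \tag{S10}
$$

**Step 2: Few seams cannot fit the observations.** The index $I_v$ is constant on each component of $(V,E\setminus\Sigma)$. Call a component *large* if it has more than $k$ sites. By the definition of $\iota$, the other components contain at most $2|\Sigma|/\iota$ sites in total.

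Consider all pairs $\omega$ consisting of an edge set $\Sigma_\omega\subset E$ and an assignment of a parent to each large component of $(V,E\setminus\Sigma_\omega)$. Let $Y_\omega$ be the sum of the assigned signs $a_i^v$ over those components. For fixed $\omega$, it is a sum of at most $|V|$ independent signs, so $\mathbb Ee^{Y_\omega/8}\le e^{|V|/128}$.

There are at most $|V|/k$ large components. With $\eta=1/(64\Delta)$,
$$
\sum_\omega\eta^{|\Sigma_\omega|}\le(1+\eta)^{|E|}\,n^{|V|/k}\le e^{2|V|/128}.
$$
Jensen's inequality now gives
$$
\mathbb E\max_\omega\big\{Y_\omega-8|\Sigma_\omega|\log(64\Delta)\big\}\le\tfrac3{16}|V|.
$$
Apply this to the pair determined by $I$, and add the remaining components. With $C_\Delta=8\Delta\log(64\Delta)+2$, we find
$$
\frac1{|V|}\sum_v\mathbb E\tilde a^v\le\frac3{16}+\frac{C_\Delta\varsigma}{\iota}.
$$

We have $\pi_1(a^v)=1/2$. If $\varsigma\le\iota/(16C_\Delta)$, the last display gives $\mathcal E\ge1/4\ge\varepsilon\iota$. Otherwise, (S10) gives $\mathcal E\ge\varepsilon\iota/(32C_\Delta)$. This proves the first statement.

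**Step 3: Mean-preserving block schemes.** Given the input, the blocks of $\tilde X$ are independent, and their means are the weighted block means. All first moments, and all products across different blocks, therefore have the same expectations as under blockwise multinomial resampling with the same weights.

That scheme is weight-only and has no seams inside blocks. For it, Steps 1 and 2 use only these expectations. The same bound follows. ∎

### S1.4 Proof of Theorem 3

Take $\psi$ uniform and $q_{t,u}=1$, and put $k=128\log n$.

Suppose first that $|O|\ge k$. Take $p_t=1$ and $g_{1,u}(z)=1+z/2$ at every site, so that $\pi_1(x^v)=1/2$. Let $\bar X_i$ be the average of $X_i^u$ over $u\in O$. By symmetry among the sites of $O$,
$$
\mathbb E\tilde X^v=\mathbb E\sum_iW_i\bar X_i\le\mathbb E\max_i\bar X_i\le\sqrt{2\log n/|O|}\le\tfrac18 .
$$
The bias is at least $3/8$.

Suppose instead that $|O|<k$. A cube with $\lceil k^{1/d}\rceil$ sites per side and a corner at $v$ contains a site $u\notin O$, and $\operatorname{dist}(u,v)\le dk^{1/d}$. Take
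$$
p_t(x,z)=1+\eta z^uz^v,\qquad
\eta=\tfrac12\varepsilon_0K^{-2}e^{-b(\operatorname{dist}(u,v)+1)}.
$$
Since $|\log(1\pm\eta)|\le2\eta$, condition (A2) holds. Let $g_{1,u}(z)=1+z/2$, and let all other likelihoods equal one. The weights at $v$ are uniform, so $\mathbb E\tilde X^v=0$. However, $\pi_1(x^v)=\eta/2$. ∎

### S1.5 Proof of Theorem 4

Let $k=\lceil\log n/(2b'+\log2)\rceil$, and let $G$ be the path on $\{0,\dots,k\}$. Take $\psi$ uniform, $q_{t,v}=1$, and $\eta=\tfrac12\varepsilon_0e^{-b'(k+1)}$. Consider the two transition densities
$$
p_\pm(x,z)=1\pm\eta\,z^0\,\mathbf 1_{\{z^1=\dots=z^k=1\}}.
$$
Both satisfy (A1)–(A3). Let $g_{1,0}=1$, and let $g_{1,v}(z)=\mathbf 1_{\{z=1\}}$ for $v\ge1$. The posterior means at site $0$ are $\pm\eta$.

Neither density depends on $x$, so the $n$ simulations are independent draws, however their inputs are chosen. The relative entropy between the two sample laws is
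$$
n2^{-k}\eta\log\frac{1+\eta}{1-\eta}\le3n2^{-k}\eta^2\le\tfrac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected absolute errors therefore sum to at least $\eta$. One of them is at least
$$
\eta/2\ge\tfrac14\varepsilon_0e^{-2b'}\,n^{-b'/(2b'+\log2)}.\qquad\blacksquare
$$

### S1.6 Proof of Proposition 1

Since $R\ge4$ and $r\le1/8$, admissibility gives $\sum_{C\ni v}|C|\,\|\phi_C\|\le1/64$. A term is active with probability at most $2\|\phi_C\|$. In one trial, the expected total size of the active sets is thus at most $1/32$, and no term is active with probability at least $1/2$. By Wald's identity, an update uses at most two trials and inspects at most $1/16$ sites in expectation.

The inspected sites depend only on the random variables of that update, and a backward chain of inspections visits distinct updates. The expected number of chains of length $k$ starting in the last sweep is therefore at most $|V|16^{-k}$. Summing over $k$ gives the bound $16|V|/15$.

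In particular, the recursion is almost surely finite. Start a Gibbs sampler with the same random variables in its stationary law, $j$ sweeps in the past. Its final state agrees with our output with probability tending to one as $j\to\infty$. The output thus has law (5).

For finite $\mathcal X$, (1) shows that there are $|V|e^{O(L)}$ sets to process. Computing each table, cluster term and mixed difference takes $ne^{O(L)}$ operations, and each trial takes $e^{O(L)}$. The total is $|V|\,ne^{O(L)}$, and the definition of $L$ completes the proof. ∎
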